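# A Short Proof of the Penalty Error Bounds for Equitable Facility Location: Weighted Means and a Sharp Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horton, Logan, Murrell, Skipper and Speakman showed that the Kolm-Pollak Equally-Distributed Equivalent (EDE) can be minimized by an integer linear program, and that location penalties can be included with a provably small error. This paper gives a short, self-contained proof of their guarantee. The key observation is that the penalty error is itself a Kolm-Pollak EDE, taken over a population with only two travel distances. Its bounds then follow from the fact that an EDE lies between the mean and the maximum. One comparison of objective values and one subtraction complete the argument, with no loss in hypotheses or constants. The same approach gives a sharp worst-case bound, about four times smaller for small penalties. We also correct one auxiliary bound on which the guarantee does not depend.

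**Keywords:** equitable facility location, Kolm-Pollak EDE, integer programming, error bounds

## 1. Introduction

Planners who site supermarkets or polling places care about residents with long trips, and they also regard some buildings as less suitable than others. Horton et al. (2024) address both concerns. They minimize the Kolm-Pollak EDE of travel distance through a linear proxy, and they charge each less suitable site a penalty measured in distance. We refer to their results with the prefix H.

Their analysis has two parts. The exactness of the proxy (Proposition H1 and Corollary H2) already has an immediate proof, which we include for completeness. The substantial part is the guarantee that the linear model applies nearly the intended penalty. It is developed in Theorems H3, H4, H5, H10 and H16 and culminates in Corollary H17. We take this guarantee as their main theorem. Its proof relies on a calculus study of a two-variable error function. Is there a direct reason why the error is small?

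We show that there is: after exponentiation, the error is a weighted average of two numbers. This gives the guarantee in full (Theorem 5), for optimal solutions of either penalized model. No result of Horton et al. is assumed. One side case of Theorem H16, which Corollary H17 does not use, is false as stated. We give a counterexample and a valid replacement.

## 2. Background and Literature Review

### 2.1. Facility Location Models

We use the setting of the p-median model (Hakimi, 1965). The data are:

- residential areas $r\in R$ with populations $p_r\ge0$ and total population $T>0$;
- candidate sites $s\in S$, of which $k$ are to be opened;
- distances $d_{r,s}$.

Binary variables $x_s$ and $y_{r,s}$ record openings and assignments. A solution is *feasible* if

$$\sum_{s}x_s=k,\qquad y_{r,s}\le x_s\quad\forall\, r,s,\qquad \sum_s y_{r,s}=1\quad\forall\, r. \tag{1}$$

### 2.2. The Kolm-Pollak EDE

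Fix an inequality aversion parameter $\kappa<0$. The EDE (Kolm, 1976; Logan et al., 2021) of the distances $z_r=\sum_s y_{r,s}d_{r,s}$ is

$$\mathcal K(\mathbf y):=-\frac1\kappa\ln\Big[\frac1T\sum_r p_re^{-\kappa z_r}\Big].$$

An EDE is at least the mean distance. This is the weighted arithmetic-geometric mean (AM-GM) inequality, which we need only for two terms (Hardy et al., 1952, Theorem 9). For $a,b>0$ and $0<\theta<1$, it states that

$$a^{1-\theta}b^{\theta}\le(1-\theta)a+\theta b,$$

with equality only if $a=b$.

### 2.3. Review of the Existing Error Analysis

The only earlier proof we know is that of Horton et al. (2024). It bounds the error function in four parts, using two first derivatives, a second derivative and a limit (Theorem H5). It then converts an optimality comparison into distance units, where the error formula must be estimated again (Theorem H10). Finally, it computes the largest absolute gap between the exponential and its tangents and carries that gap through a difference of logarithms (Proposition H12 and Theorem H16).

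The models, the error formula and the constant $A(w)$ below are theirs, as is the use of the unpenalized optimum for comparison. Making that comparison directly in the objective is the standard monotonicity argument for penalty methods (Luenberger and Ye, 2008). The constant $me^{1-m}$ in our tangent estimate is the reciprocal of the ratio of Specht (1960), evaluated at $e^w$. Our contribution is to read the error as a two-point EDE and to derive the analysis from that reading.

## 3. A Framework for Bounding Penalty Error

All proofs are in Appendix A.

### 3.1. Base Model Formulation

The model (KPL) minimizes

$$\overline{\mathcal K}(\mathbf y):=\sum_r\sum_s p_ry_{r,s}e^{-\kappa d_{r,s}}$$

subject to (1).

**Proposition 1** (H1, H2). *Every feasible solution satisfies $\overline{\mathcal K}=Te^{-\kappa\mathcal K}$. Hence $\overline{\mathcal K}$ and $\mathcal K$ have the same minimizers.*

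### 3.2. Incorporating Location Penalties

#### 3.2.1. Mathematical Formulation

Each site in a set $U\subseteq S$ carries a penalty $c_s\ge0$. The *intended penalty* of a solution is $\sigma:=\sum_{s\in U}c_sx_s$, and $\sigma^{max}$ is its largest feasible value. Given an estimate $\hat{\mathcal K}$ of the optimal EDE, the penalized models are

$$\text{minimize}\quad \overline{\mathcal K}(\mathbf y)+Te^{-\kappa\hat{\mathcal K}}\big(h(-\kappa\sigma)-1\big)\quad\text{subject to (1)}. \tag{2}$$

In (KPL$^p$), $h(q)=e^q$. In (KPL$^t$), $h$ is the envelope of tangent lines

$$g(q):=\max_{0\le i\le n}e^{\beta_i}(1+q-\beta_i),\qquad 0=\beta_0<\dots<\beta_n,\quad \beta_n\ge-\kappa\sigma^{max}.$$

Horton et al. use an auxiliary variable $v\ge h(-\kappa\sigma)$, which equals its lower bound at any optimum. In both models $h$ is strictly increasing, and $1\le h(q)\le e^q$ for $q\ge0$.

For a feasible solution, write its two objective values as $Te^{-\kappa(\mathcal K+\hat\sigma)}$ and $Te^{-\kappa(\mathcal K+\ddot\sigma)}$, respectively. Thus $\hat\sigma$ and $\ddot\sigma$ are the *applied penalties*. Put $\Delta:=\hat{\mathcal K}-\mathcal K$. Dividing the objective in (2) by $Te^{-\kappa\mathcal K}$ gives

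$$e^{-\kappa\hat\sigma}=1+e^{-\kappa\Delta}(e^{-\kappa\sigma}-1),\qquad e^{-\kappa\ddot\sigma}=1+e^{-\kappa\Delta}\big(g(-\kappa\sigma)-1\big). \tag{3}$$

In particular, $\Delta=0$ gives $\hat\sigma=\sigma$, which is Theorem H3.

#### 3.2.2. Error Analysis

We begin with the **error from estimating the EDE**.

**Theorem 2** (H4, H5). *For a feasible solution, let $\theta:=1-e^{\kappa\sigma}$. Then*

$$\hat E:=\hat\sigma-\sigma=-\frac1\kappa\ln\big[(1-\theta)+\theta e^{-\kappa\Delta}\big]. \tag{4}$$

*If $\Delta=0$ or $\sigma=0$, then $\hat E=0$. Otherwise $\hat E$ has the sign of $\Delta$, and $|\hat E|$ increases strictly with $\sigma$ and, on each side of zero, with $|\Delta|$. Moreover, in that case,*

$$\max\{\theta\Delta,\,-\sigma\}<\hat E<\max\{0,\,\Delta\}. \tag{5}$$

Equation (4) is the EDE of a population in which a share $\theta$ has the signed distance $\Delta$ and everyone else has distance $0$. Its mean is $\theta\Delta$ and its maximum is $\max\{0,\Delta\}$. For $\Delta>0$, (5) reads $\theta\Delta<\hat E<\Delta$. For $\Delta<0$, it reads $0<|\hat E|<\min\{\theta|\Delta|,\sigma\}$. These are the bounds of Theorem H5.

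We turn to the **error from the tangent lines**. For $w>0$, put

$$m:=\frac{we^w}{e^w-1},\qquad A(w):=e^{m-1}-m.$$

**Proposition 3.** *Every feasible value $q=-\kappa\sigma$ satisfies*

$$g(q)\ge(1-A)e^q \tag{6}$$

*in each of the following cases:*

*(a) $\beta_i=iw$ with $0<w<1$, and $A=A(w)$, which lies in $[0,1)$;*

*(b) $c_s=c>0$ for all $s\in U$, $\beta_i=-\kappa ci$, and $A=0$.*

From here on, $A\in[0,1)$ is any constant for which (6) holds at all feasible values.

**Theorem 4** (H11, and H16 with its case $\Delta>0$ corrected). *For a feasible solution, let $D:=1+e^{\kappa\sigma}(e^{\kappa\Delta}-1)$. Then $0\le\ddot\sigma\le\hat\sigma$ and $D\ge\min\{1,e^{\kappa\Delta}\}$. Whenever the logarithm is defined,*

$$\hat\sigma-\ddot\sigma\le\frac1\kappa\ln\Big(1-\frac AD\Big). \tag{7}$$

*In particular, $\hat\sigma-\ddot\sigma\le\frac1\kappa\ln(1-A)$ if $\Delta\le0$. If $\Delta>0$ and $Ae^{-\kappa\Delta}<1$, then $\hat\sigma-\ddot\sigma\le\frac1\kappa\ln(1-Ae^{-\kappa\Delta})$.*

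We can now state the **main theorem**. Fix an optimal solution of the unpenalized model (KPL). Denote its EDE by $\mathcal K^{all}$ and its intended penalty by $\sigma^{all}$.

**Theorem 5** (H10, H17). *Let $\hat{\mathcal K}=\mathcal K^{all}$. Take any optimal solution of (KPL$^p$) or (KPL$^t$), and let $\sigma^*$ be its intended penalty. Then*

$$0\le\sigma^*-\hat\sigma\le|\Delta|(1-e^{\kappa\sigma^*})\le\sigma^{all}(1-e^{\kappa\sigma^*})\le\sigma^{all}(1-e^{\kappa\sigma^{all}}), \tag{8}$$

*and*

$$0\le\sigma^*-\ddot\sigma\le\sigma^{all}(1-e^{\kappa\sigma^*})+\frac1\kappa\ln(1-A). \tag{9}$$

The two assertions of Corollary H17 are (9) with the two choices of $A$ in Proposition 3.

#### 3.2.3. A Sharp Bound and an Example

The last bound in (8) can be computed before the penalized model is solved. The proof of Theorem 5 also yields the best bound of this kind.

**Corollary 6.** *Let $\hat{\mathcal K}=\mathcal K^{all}$. Every optimal solution of (KPL$^p$) satisfies*

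$$\sigma^*-\hat\sigma\le B:=\frac{2}{|\kappa|}\ln\cosh\frac{\kappa\sigma^{all}}2\le\frac{|\kappa|(\sigma^{all})^2}{4},$$

*and $B$ is attained for every $\sigma^{all}>0$. Every optimal solution of (KPL$^t$) satisfies $\sigma^*-\ddot\sigma\le B+\frac1\kappa\ln(1-A)$.*

In the Santa Rosa example of Horton et al., $\kappa=-6.93\times10^{-4}$ per meter and $\sigma^{all}=48.609$ m. There the last bound in (8) is $1.61$ m, while $B$ is $0.41$ m.

**Example 1 (The constant 1.25).** Let $\mathcal K^{rem}$ be the optimal EDE when the sites in $U$ are removed. Theorem H16 asserts that

$$\hat\sigma-\ddot\sigma\le\tfrac1\kappa\ln\big(1-1.25A(w)\big)$$

when $\hat{\mathcal K}=\mathcal K^{rem}$ and $\Delta>0$.

Take one resident, $k=1$, $\kappa=-1$ and tangent points $0$ and $w=0.1$. Site 1 lies at distance $1$ and has penalty $0.05$. Site 2 lies at distance $1+\ln2$ and is unpenalized, so $\mathcal K^{rem}=1+\ln2$. At site 1 we have $\Delta=\ln2$ and $g(0.05)=1.05$. By (3),

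$$e^{\hat\sigma}=2e^{0.05}-1\approx1.10254,\qquad e^{\ddot\sigma}=1.1.$$

Both values are below $2$, so site 1 is the unique optimum of both models. The error is $\hat\sigma-\ddot\sigma\approx0.00231$. However, $A(0.1)\approx0.001314$, so the asserted bound is about $0.00164$. Theorem 4 gives the valid bound $-\ln(1-2A(0.1))\approx0.00263$.

The original argument deduces a lower bound on $D$ from $\sigma^*\le\Delta$. Since $D$ increases with $\sigma^*$ when $\Delta>0$, that inequality gives an upper bound instead. Theorem 4 recovers the constant $1.25$ when $e^{-\kappa\Delta}\le1.25$.

## 4. Discussion and Conclusions

The penalty guarantee rests on three facts:

1. *The estimation error is a two-point EDE.* AM-GM replaces the derivative, convexity and limit calculations.
2. *Both quantities that control the error are at most $\sigma^{all}$.* The bounds on $|\Delta|$ and $\sigma^*$ come from one inequality, without any use of the error formula.
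3. *Tangent lines lose at most a fixed fraction of the exponential.* One subtraction transfers this to the applied penalty.

The proofs of Theorems 2, 4 and 5 never use the form of the constraints (1). They therefore apply with capacities, budgets and split demands, provided that $\mathcal K$ is defined by $\overline{\mathcal K}=Te^{-\kappa\mathcal K}$. The analysis supports the recommendation of Horton et al. to choose $\hat{\mathcal K}=\mathcal K^{all}$.

## Appendix A. Theorem and Proposition Proofs

Multiplying all lengths by $|\kappa|$ leaves $\theta$, $D$ and $q$ unchanged and rescales both sides of every error bound equally. We therefore take $\kappa=-1$, so that (3) becomes

$$e^{\hat\sigma}=1+e^{\Delta}(e^{\sigma}-1),\qquad e^{\ddot\sigma}=1+e^{\Delta}\big(g(\sigma)-1\big). \tag{A.1}$$

**Proposition 1.** *The linear proxy is exact.*

*Proof.* If area $r$ is assigned to site $s'$, then $e^{z_r}$ and $\sum_sy_{r,s}e^{d_{r,s}}$ both equal $e^{d_{r,s'}}$. Summing with weights $p_r$ gives $\overline{\mathcal K}=Te^{\mathcal K}$, which is strictly increasing in $\mathcal K$. ∎

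**Theorem 2.** *The estimation error is given by (4), is monotone as stated, and satisfies (5).*

*Proof.* Multiply the first equation of (A.1) by $e^{-\sigma}=1-\theta$:

$$e^{\hat E}=(1-\theta)+\theta e^{\Delta}=1+\theta(e^\Delta-1).$$

This is (4). Since $\theta$ increases strictly from $0$ with $\sigma$, the last expression gives the zeros, the sign and both monotonicity claims.

Now let $\sigma>0$ and $\Delta\ne0$. The middle expression is a proper weighted average of $1$ and $e^\Delta$, so it is less than the larger of them. It exceeds $e^{\theta\Delta}$ by AM-GM, and it exceeds its own first term $e^{-\sigma}$. Taking logarithms gives (5). ∎

**Proposition 3.** *The tangent envelope satisfies (6).*

*Proof.* In case (b), every feasible $q$ is a point of tangency.

In case (a), write $g(q)e^{-q}=\max_i\varphi(q-\beta_i)$, where $\varphi(t)=(1+t)e^{-t}$ increases for $t\le0$ and decreases for $t\ge0$. Since

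$$m-w=\frac{w}{e^w-1}\le1\le\frac{w}{1-e^{-w}}=m,$$

the interval $I=[m-1-w,\,m-1]$ contains $0$. It has length $w$, so the translates $\beta_i+I$ cover $[0,\beta_n]$. Because $(m-w)e^w=m$, the function $\varphi$ equals $me^{1-m}$ at both ends of $I$. Therefore

$$g(q)e^{-q}\ge me^{1-m}=1-e^{1-m}A(w)\ge1-A(w).$$

Here $0\le A(w)<e-2<1$, because $A(w)=e^t-1-t$ with $t=m-1\in[0,1)$. ∎

**Theorem 4.** *The linearization error is nonnegative and satisfies (7).*

*Proof.* Since $1\le g(\sigma)\le e^\sigma$, (A.1) gives $0\le\ddot\sigma\le\hat\sigma$. It also gives $e^{\hat\sigma}=De^{\Delta+\sigma}$. Subtracting the two equations of (A.1) and using (6),

$$e^{\hat\sigma}-e^{\ddot\sigma}=e^\Delta\big(e^\sigma-g(\sigma)\big)\le Ae^{\Delta+\sigma}=\frac AD\,e^{\hat\sigma}.$$

Dividing by $e^{\hat\sigma}$ gives (7). Finally, $D=\theta+(1-\theta)e^{-\Delta}$ is a weighted average of $1$ and $e^{-\Delta}$, so it is at least their minimum. ∎

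**Theorem 5.** *When $\hat{\mathcal K}=\mathcal K^{all}$, optimal solutions satisfy (8) and (9).*

*Proof.* No feasible solution has EDE below $\mathcal K^{all}$, so $\Delta\le0$. In the model being solved, compare the optimal solution with the fixed optimum of (KPL). Dividing both objective values by $Te^{\mathcal K^{all}}$ gives

$$e^{|\Delta|}+h(\sigma^*)-1\le h(\sigma^{all})\le e^{\sigma^{all}}. \tag{A.2}$$

Both $e^{|\Delta|}$ and $h(\sigma^*)$ are at least $1$, so each is at most $h(\sigma^{all})$. Hence $|\Delta|\le\sigma^{all}$ and, as $h$ is strictly increasing, $\sigma^*\le\sigma^{all}$.

Theorem 2 gives $0\le\sigma^*-\hat\sigma\le\theta|\Delta|$, and (8) follows. Adding $0\le\hat\sigma-\ddot\sigma\le-\ln(1-A)$ from Theorem 4 gives (9). ∎

This completes the proof of the main theorem. The remaining proof concerns only the sharper bound.

**Corollary 6.** *The bound $B$ holds and is attained.*

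*Proof.* Put $X=e^{|\Delta|}$, $Y=h(\sigma^*)$ and $Z=X+Y-1$. By (A.2), $1\le Z\le e^{\sigma^{all}}$. By (A.1), the applied penalty is $\ln(Z/X)$. AM-GM gives

$$\ln Y-\ln\frac ZX=\ln\frac{XY}{Z}\le\ln\frac{(Z+1)^2}{4Z}=2\ln\cosh\frac{\ln Z}{2}\le B.$$

In (KPL$^p$) we have $\sigma^*=\ln Y$. In (KPL$^t$), (6) gives $\sigma^*\le\ln Y-\ln(1-A)$. This proves both error bounds, and $\cosh t\le e^{t^2/2}$ gives the quadratic bound on $B$.

For equality, take one resident, $k=1$ and two sites. The nearer site has penalty $\sigma^{all}>0$. The other is farther by $\delta$ and has penalty $\delta$, where $2e^\delta-1=e^{\sigma^{all}}$. Both sites are optimal in (KPL$^p$). The farther one has $X=Y$ and $Z=e^{\sigma^{all}}$, so its error is exactly $B$. ∎
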